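```latex
\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{D}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Deterministic Algorithms Cannot Reach $1-1/e$ for Submodular Welfare with Polynomially Many Value Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the submodular welfare problem, $n$ items are divided among $\ell$ bidders with monotone submodular valuations so as to maximize the total value. A randomized algorithm attains the optimal ratio $1-1/e$ with polynomially many value queries. The best deterministic algorithms attain $1-1/e-\epsilon$, with a number of queries exponential in $1/\epsilon$.

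We prove that this gap cannot be closed. In the value oracle model, with the number of bidders part of the input, every deterministic $(1-1/e)$-approximation algorithm makes $2^{n^{\Omega(1)}}$ queries. Every deterministic $(1-1/e-\epsilon)$-approximation algorithm makes $2^{(1/\epsilon)^{\Omega(1)}}$ queries on some instance of size polynomial in $1/\epsilon$. Both bounds are unconditional and allow unlimited computation. The main ingredient is a combinatorial theorem: for any subexponential sequence of queries, at least half of the bundles in any allocation have a bias that a small class of predictors detects before those bundles are complete.
\end{abstract}

\section{Introduction}

Submodular welfare is the basic allocation problem for bidders with diminishing returns \cite{LLN06}. It is a special case of maximizing a monotone submodular function under a partition matroid constraint, and the greedy algorithm approximates it within $1/2$ \cite{FNW78}. Vondr\'ak \cite{Von08} introduced the continuous greedy algorithm for this problem. In its final form, due to C\u{a}linescu, Chekuri, P\'al and Vondr\'ak \cite{CCPV11}, the algorithm achieves $1-1/e$ in expectation under any matroid constraint. No larger constant is possible for welfare with polynomially many value queries \cite{MSV08}.

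Continuous greedy relies on sampling, and C\u{a}linescu et al.\ asked whether $1-1/e$ can be obtained deterministically. It can under a cardinality constraint \cite{NWF78} and under a knapsack constraint \cite{Svi04}. Sun, Zhang, Zhang and Zhang \cite{SZZZ22} gave deterministic algorithms for non-monotone objectives under matroid, knapsack and packing constraints. They posed as the central question of the area whether deterministic algorithms can match the ratios of randomized ones, and they singled out the ratio $1-1/e$ for monotone objectives.

Progress since then has pointed towards a positive answer. Buchbinder and Feldman \cite{BF24} found a deterministic $(1-1/e-\epsilon)$-approximation for every matroid. Its query complexity contains a factor $2^{\cO(1/\epsilon)}$, so with polynomially many queries it stops $\Theta(1/\log n)$ short of $1-1/e$. We show that a loss of this kind is inherent, and that it is already present in the welfare problem.

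\subsection{Our Contribution}

Our main result is Theorem~\ref{thm:main}. For infinitely many $\ell$, it shows that a deterministic algorithm making at most $2^{\ell^{1/150}}$ value queries has ratio below $1-1/e-1/\ell$ on some instance with $\ell$ bidders and $\ell^6$ items. This has the following consequences in the value oracle model.
\begin{itemize}
\item A deterministic $(1-1/e)$-approximation for submodular welfare needs $2^{\Omega(n^{1/900})}$ queries. Since welfare is a special case of the matroid problem, the question of \cite{CCPV11} has a negative answer.
\item A deterministic $(1-1/e-\epsilon)$-approximation needs $2^{\Omega(\epsilon^{-1/150})}$ queries on instances of size polynomial in $1/\epsilon$. The factor $2^{\cO(1/\epsilon)}$ of \cite{BF24} therefore cannot be made polynomial, or even quasi-polynomial.
\item A randomized algorithm with expected ratio $1-1/e$ and polynomially many queries needs $\Omega(n^{1/900})$ random bits in the worst case.
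\end{itemize}
The number of bidders grows in our instances, and their valuations are not identical. We have not optimized the exponents. The gap below $1-1/e$ must tend to zero because of \cite{BF24}. Table~\ref{tab:main} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
Reference & Ratio & Complexity & Type\\ \hline\hline
C\u{a}linescu et al.\ \cite{CCPV11} & $1-1/e$ & $\mathrm{poly}(n,\ell)$ & Rand\\
Fisher et al.\ \cite{FNW78} & $1/2$ & $\mathrm{poly}(n,\ell)$ & Det\\
Buchbinder et al.\ \cite{BFG19} & $0.5008$ & $\mathrm{poly}(n,\ell)$ & Det\\
Buchbinder and Feldman \cite{BF24} & $1-1/e-\epsilon$ & $2^{\cO(1/\epsilon)}\,\mathrm{poly}(n,\ell)$ & Det\\
Terao \cite{Ter26} & $1-1/e-\epsilon$ & $2^{\cO(1/\epsilon)}\,\tilde{\cO}(n\ell)$ & Det\\ \hline
Corollary~\ref{cor:main} & $1-1/e$ & at least $2^{n^{\Omega(1)}}$ & Det\\
Corollary~\ref{cor:main} & $1-1/e-\epsilon$ & at least $2^{(1/\epsilon)^{\Omega(1)}}$ & Det\\ \hline
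\end{tabular}
\caption{Value queries for submodular welfare with $n$ items and $\ell$ bidders. The last column distinguishes randomized from deterministic algorithms.}
\label{tab:main}
\end{table}

The proof is an adversary argument. With $k=n/\ell$, the adversary answers a query $A$ by $1-e^{-|A|/k}$ minus a small penalty. Afterwards it hides an allocation in which every bidder has value almost $1$. The difficulty is that a valuation sees only one bundle, and a bidder running greedy alone always gets a $1-1/e$ fraction of its optimum. The penalty must come from the disjointness of the bundles, although the adversary does not know which queried sets will be combined.

We overcome this by making the adversary keep a class of guesses about which earlier queries will end up in the allocation. A set is penalized if its newer part is unevenly spread over the sets of some guess. A mistake-bound argument shows that this catches half of the bundles of any allocation. The logarithm of the size of the class is slightly below $\sqrt\ell$. That allows a penalty slightly above $1/\ell$, which outweighs the cost of hiding the optimum.

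\subsection{Related Work}

For non-monotone objectives, Buchbinder and Feldman \cite{BF18} derandomized several algorithms by maintaining distributions of small support. Sun et al.\ \cite{SZZZ22} applied this technique to matroids and obtained $0.283-o(1)$. The deterministic ratio for matroids has since been raised to $1/e-\epsilon$ \cite{BF25} and to about $0.401$ \cite{CLSZ26}.

The classical oracle lower bounds hide an optimal solution inside a symmetric function \cite{MSV08,Von13}. We use the same device. Those bounds apply equally to randomized algorithms, so they do not separate the two models.

The closest earlier result is by Jiang, Chen, Zhang, Yang and Chen \cite{JCZYC26}. They prove that a deterministic $(1-1/e)$-approximation under a cardinality constraint needs $\Omega(n^{4/3})$ queries. They also perturb $1-e^{-|A|/k}$, use cutoffs to protect earlier answers, and choose the hidden set after the queries. Our proof shares this outline. In their setting greedy rules out a superpolynomial bound, and the prediction problem of Section~\ref{sec:predict} does not arise.

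We borrow three further ideas. The weight updates are those of Littlestone and Warmuth \cite{LW94}. Describing a large family by a few of its members goes back to Kleitman and Winston \cite{KW82}. Our partition of unity is a smooth version of Bartal's ball carving with exponentially distributed radii \cite{Bar96}.

\subsection{Organization}

Section~\ref{sec:pre} fixes the model and the parameters. Section~\ref{sec:predict} proves the combinatorial theorem. Section~\ref{sec:adv} describes the adversary, and Section~\ref{sec:plant} extends its answers to valuations with a hidden optimum. Section~\ref{sec:main} derives the lower bounds. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:pre}

Let $N$ be a set of $n$ items in a fixed order. We write $A+v$ for $A\cup\{v\}$.

\begin{definition}[Valuation]
The second differences of $f:2^N\to\mathbb R$ are the numbers
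\[ f(A+v+w)-f(A+v)-f(A+w)+f(A),\qquad v,w\notin A,\ v\ne w. \]
The function is submodular if they are all non-positive, and supermodular if they are all non-negative. A valuation is a non-decreasing submodular function with $f(\emptyset)=0$.
\end{definition}

\begin{definition}[Submodular Welfare]
Given valuations $f_1,\dots,f_\ell$, find pairwise disjoint bundles $A_1,\dots,A_\ell\subseteq N$ that maximize $\sum_a f_a(A_a)$. A value query names a bidder $a$ and any set $S\subseteq N$, and returns the real number $f_a(S)$. Queries may be adaptive, and all other computation is free.
\end{definition}

Throughout, $\lambda$ is a sufficiently large multiple of $10$. The constants in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute, and $o(\cdot)$ refers to $\lambda\to\infty$. We set
\begin{gather*}
\ell=\lambda^{150},\qquad k=\ell^5,\qquad n=\ell k,\qquad \eta=\lambda^{-148}=\lambda^2/\ell,\\
\delta=\frac1{100\lambda},\qquad \kappa=\frac{\delta^2}{10^4},\qquad \theta=\frac{\delta k}{32\ell},\qquad
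\zeta=\lambda^{-31},\qquad K=\lambda^{60},\qquad r=\lambda^{62}.
\end{gather*}
All quantities used as exact set sizes below are then integers. Let $t(A)=|A|/k$. Let $\psi(s)=e^s-1-s$, and note that $\psi(s)\ge\min\{s^2,1\}/3$. Fix a smooth non-increasing function $\rho$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

For a function $F$ of several real variables, $\|\dd^dF\|$ is the sum of the absolute values of its partial derivatives of order $d$. Thus $|\dd^2F[a,b]|\le\|\dd^2F\|\,\|a\|_\infty\|b\|_\infty$.

We use two standard inequalities. By Hoeffding's inequality \cite{Hoe63}, the mean of $m$ samples from a population in $[0,1]$, drawn with or without replacement, deviates from its expectation by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$. By the Efron--Stein inequality \cite[Theorem 3.1]{BLM13}, a function $Z$ of a random set $I$ with independent memberships satisfies $\Var Z\le\E\sum_b(Z(I)-Z(I\setminus\{b\}))^2$.

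\begin{lemma}\label{lem:max}
If $u$ is non-increasing and supermodular, then so is $\max\{u,c\}$ for every constant $c$.
\end{lemma}
\begin{proof}
Let $a,b,b',d$ be the values of $u$ at $A,A+v,A+w,A+v+w$. Then $a\ge b,b'$ and $d\ge b'-(a-b)$. The function $\phi=\max\{\cdot,c\}$ is non-decreasing and convex, so
$\phi(b')-\phi(d)\le\phi(b')-\phi(b'-(a-b))\le\phi(a)-\phi(b)$.
\end{proof}

\section{Predicting an Allocation from the Queries}\label{sec:predict}

This section is purely combinatorial. Fix any sequence $S_1,\dots,S_q\subseteq N$ with $q\le2^{\lambda+1}$. In Section~\ref{sec:hyp} we build a class of hypotheses from each prefix of the sequence. In Section~\ref{sec:test} we show how to improve a hypothesis that predicts badly. In Section~\ref{sec:evasive} we deduce that few bundles can evade the whole class.

\subsection{Centers, Tests and Hypotheses}\label{sec:hyp}

There are $10\lambda+1$ \emph{levels} $j=0,\dots,10\lambda$. If $|S_i|\ge(1/4+j\delta)k$, then the first $(1/4+j\delta)k$ items of $S_i$ form a \emph{center} of level $j$, \emph{born} at time $i$. Centers born at different times are regarded as different objects. There are at most $e^\lambda$ centers, and their sizes lie in $[k/4,k/2]$. A center $C$ \emph{fits} a set $A$ if $|C\setminus A|\le\zeta k$.

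Let $x$ be a probability distribution on a family of centers, called its \emph{candidates}. The following notions are relative to $x$.
\begin{itemize}
\item An item $v$ is \emph{light} if $\Pr_{D\sim x}[v\in D]\le200/\ell$. We write $\hat D$ for the set of light items of $D$.
\item A candidate $D$ is \emph{sound} if $|\hat D|\ge k/8$. In that case let $d_D(Y)=\ell\,|Y\cap\hat D|/|\hat D|$.
\item The distribution $x$ is \emph{usable} if the sound candidates have probability at least $1/4$. In that case let $\hat x$ be $x$ conditioned on soundness.
\end{itemize}
A uniformly random set $Y$ of a given size has $\E d_D(Y)=t(Y)$. For usable $x$, every item $v$ satisfies
\begin{equation}\label{eq:load}
\E_{D\sim\hat x}d_D(\{v\})\le\frac{800}{\ell}\cdot\frac{8\ell}{k}=\frac{6400}{k}.
\end{equation}

A \emph{test} accepts some of the candidates. The \emph{trivial test} accepts exactly the sound ones. Any other test is given by a list $C_1,\dots,C_r$ of centers, called \emph{probes}, and a list of at most $r$ centers, called \emph{witnesses}.

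For such a test, the \emph{trace} $T(D)\subseteq[r]\times N$ of a center $D$ is defined as follows. For each $\iota\in[r]$ with $|C_\iota\cap\hat D|\ge\theta$, it contains the pairs $(\iota,v)$ where $v$ is among the first $\theta$ items of $C_\iota\cap\hat D$. The \emph{mass} of a set $T$ of pairs is $\mu(T)=|T|/(r\theta)$, so a trace has mass at most $1$. Let $U$ be the union of the traces of the witnesses. Call a set of items \emph{small} if its size is at most $\lambda\zeta k$. The test accepts a candidate $D$ if $D$ is sound and at least one of the following holds.
\begin{enumerate}
\item[(a)] $\mu(T(D))<1/2$.
\item[(b)] For some union $X$ of at most $K$ candidates, $D\cap X$ is small and $\mu(T(D)\cap([r]\times X))\ge1/5$.
\item[(c)] $\mu(T(D)\cap U)\ge\lambda r/\ell$.
\end{enumerate}

Tests are meant to recognize the candidates that fit bundles of the final allocation. If centers were exactly contained in their bundles, these candidates would miss probes taken from other bundles, and (a) would suffice. Since they are only nearly contained, they may meet every probe in a few stray items. Conditions (b) and (c) detect this situation.

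A \emph{hypothesis} consists of a time $\tau$ by which some center is born and a list of at most $10\lambda$ tests. We identify it with the distribution computed by Algorithm~\ref{alg:hyp}.

\begin{algorithm}[ht]
\caption{The Distribution of a Hypothesis}\label{alg:hyp}
\begin{algorithmic}[1]
\State \textbf{Input} a time $\tau$ and a list of tests.
\State Let the candidates be the centers born by time $\tau$, each with weight $1$.
\For{each test in the list}
\State Let $x$ be the distribution proportional to the current weights.
\State Double the weight of every candidate that the test accepts relative to $x$.
\EndFor
\State \Return the distribution proportional to the weights.
\end{algorithmic}
\end{algorithm}

A hypothesis is \emph{available} at time $i$ if $\tau\le i$ and all its probes and witnesses are born by time $i$. For a center $C$ born at time $i$, let $\cX_C$ be the set of usable hypotheses available at time $i$. It depends only on $S_1,\dots,S_i$. There are $e^{\cO(\lambda r)}$ tests, so the total number of hypotheses is
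\begin{equation}\label{eq:count}
e^{\cO(\lambda^2r)}\le\exp(\lambda^{65}).
\end{equation}

\begin{definition}[Evasive Set]
A set $A$ evades a center $C$ if $C$ fits $A$ and
\[ \E_{D\sim\hat x}\psi\bigl(t(A\setminus C)-d_D(A\setminus C)\bigr)\le\kappa\qquad\text{for all }x\in\cX_C. \]
The set is evasive if it evades some center of each level.
\end{definition}

\subsection{Finding a Good Test}\label{sec:test}

\begin{lemma}\label{lem:test}
Let $E,E'$ be disjoint index sets with $|E|=\ell/4$ and $|E'|=\ell/(40\lambda)$, and let the sets $A_a$, $a\in E\cup E'$, be pairwise disjoint. Let $x$ be a distribution on candidates, and for each $b\in E$ let $D_b$ be a candidate that fits $A_b$.
\begin{enumerate}
\item $D_b$ is sound for at least $9/10$ of the indices $b\in E$.
\item Suppose that $x$ is usable, and that each $a\in E'$ has a center $C_a$ fitting $A_a$ with
\begin{equation}\label{eq:hit}
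\Pr_{D\sim\hat x}\bigl[|C_a\cap\hat D|<\theta\bigr]\le0.01.
\end{equation}
Then some test, with probes among the $C_a$ and witnesses among the $D_b$, accepts $D\sim x$ with probability at most $1/4$ and accepts $D_b$ for at least half of the indices $b\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Centers have at most $k/2$ items, so at most $k\ell/400$ items are not light. If $D_b$ is not sound, then $A_b$ contains at least $k/4-\zeta k-k/8\ge k/10$ of them. This happens for at most $\ell/40=|E|/10$ indices, which proves the first claim. We prove the second in three steps.

\textbf{Step 1: choosing the probes.}
For a small set $Y$, disjointness gives
\[ \frac1{|E'|}\sum_{a\in E'}\min\Bigl\{1,\frac{|A_a\cap Y|}{\theta}\Bigr\}\le\frac{\lambda\zeta k}{\theta|E'|}=\cO(\lambda^3\zeta)=o(1). \]
Consider the sets $D_b\setminus A_b$ and all small sets of the form $D\cap X$ in condition (b). There are $e^{\cO(\lambda K)}$ of them. Draw $a_1,\dots,a_r$ independently and uniformly from $E'$. Since $r=\lambda^2K$, Hoeffding's inequality and a union bound give an outcome in which every one of these sets $Y$ satisfies
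\begin{equation}\label{eq:sample}
\frac1r\sum_{\iota=1}^r\min\Bigl\{1,\frac{|A_{a_\iota}\cap Y|}{\theta}\Bigr\}\le0.01.
\end{equation}
Take $C_{a_1},\dots,C_{a_r}$ as the probes. Let $B=\{(\iota,v):v\in C_{a_\iota}\setminus A_{a_\iota}\}$. Then
\[ \mu(B)\le\zeta k/\theta=\cO(\lambda^{-30}\ell). \]
A pair $(\iota,v)$ that lies in a trace but not in $B$ has $v\in A_{a_\iota}$. Hence \eqref{eq:sample} gives, for every candidate $D$ and each of the above sets $Y$,
\begin{equation}\label{eq:core}
\mu\bigl((T(D)\setminus B)\cap([r]\times Y)\bigr)\le0.01.
\end{equation}

\textbf{Step 2: a random candidate is rarely accepted.}
This step holds for any list of witnesses. Traces contain only light items, so every set $T$ of pairs satisfies
\[ \E_{D\sim x}\mu(T(D)\cap T)\le200\,\mu(T)/\ell. \]
We apply Markov's inequality three times. By \eqref{eq:hit}, $\E_{D\sim\hat x}[1-\mu(T(D))]\le0.01$, so $D\sim x$ is sound and satisfies (a) with probability at most $0.02$. By \eqref{eq:core}, condition (b) implies $\mu(T(D)\cap B)\ge0.19$, which has probability $\cO(\lambda^{-30})$. Since $\mu(U)\le r$, condition (c) has probability at most $200/\lambda$. The sum is less than $1/4$.

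\textbf{Step 3: choosing the witnesses.}
Write $T_b=T(D_b)$ and $G=\lambda^{29}$. Call a pair \emph{popular} if it lies in $T_b$ for more than $G$ indices $b\in E$. Let $Y_b=D_b\cap\bigcup_{b'\in E\setminus\{b\}}D_{b'}$. Call $b$ \emph{regular} if $D_b$ is sound, $Y_b$ is small, and the unpopular pairs of $T_b\cap B$ have mass at most $0.01$.

An item of $Y_b$ either lies in $D_b\setminus A_b$, or lies both in $A_b$ and in some $D_{b'}\setminus A_{b'}$. Hence $\sum_b|Y_b|\le2\zeta k|E|$. The masses of the unpopular pairs of the sets $T_b\cap B$ sum to at most $G\mu(B)=\cO(\ell/\lambda)$. By Markov's inequality and the first claim, a fraction $9/10-o(1)$ of the indices are regular.

Fix a regular $b$ for which (a) and (b) both fail. Start with $T'=T_b$. While some $b'\ne b$ has $\mu(T'\cap T_{b'})>1/K$, delete $T_{b'}$ from $T'$. This takes at most $K$ steps. Let $X$ be the union of the sets $D_{b'}$ used. The deleted pairs have their items in $X$, and $D_b\cap X\subseteq Y_b$ is small. Since (b) fails, the deleted mass is less than $1/5$.

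Next delete the unpopular pairs from $T'$. Every pair of $T_b\setminus B$ has its item in $D_b\setminus A_b$, because $E\cap E'=\emptyset$. So $\mu(T_b\setminus B)\le0.01$ by \eqref{eq:core}, and this deletion removes mass at most $0.02$. Since (a) fails, we end with $\mu(T')\ge1/4$.

Form a random set $I\subseteq E$ by including each index independently with probability $r/\ell$, and let
\[ Z(I)=\mu\Bigl(T'\cap\bigcup_{b'\in I\setminus\{b\}}T_{b'}\Bigr). \]
Each pair of $T'$ lies in at least $G$ traces $T_{b'}$ with $b'\ne b$, and $Gr/\ell=\lambda/K\le1$. Therefore
\[ \E Z\ge\frac14\Bigl(1-\bigl(1-\tfrac r\ell\bigr)^G\Bigr)\ge\frac{Gr}{8\ell}=\frac{\lambda}{8K}. \]
The differences $Z(I)-Z(I\setminus\{b'\})$ lie in $[0,1/K]$ and sum to at most $Z(I)$. The Efron--Stein inequality gives $\Var Z\le\E Z/K$. By Chebyshev's inequality, with probability at least $1-32/\lambda$,
\[ Z\ge\frac{Gr}{16\ell}\ge\frac{\lambda r}{\ell}. \]
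In that event $D_b$ satisfies (c) for the witnesses $D_{b'}$, $b'\in I$.

Thus the expected number of regular indices that are rejected is $o(|E|)$. Also $\E|I|=r/4$. By Markov's inequality, some $I$ with $|I|\le r$ rejects at most $|E|/10$ regular indices. This choice gives the required test.
\end{proof}

\subsection{Few Bundles Are Evasive}\label{sec:evasive}

\begin{theorem}\label{thm:evasive}
Every family of pairwise disjoint subsets of $N$ contains fewer than $\ell/2$ evasive sets.
\end{theorem}

\begin{proof}
Suppose that $A_1,\dots,A_{\ell/2}$ are pairwise disjoint and evasive. For each $a$, choose one center of each level that $A_a$ evades. Sort these centers by their birth times $\tau_a^0\le\dots\le\tau_a^{10\lambda}$.

Let $E$ consist of the $\ell/4$ indices with the smallest $\tau_a^0$, and let $\sigma_0=\max_{b\in E}\tau_b^0$. For $b\in E$, let $D_b$ be the first of its chosen centers. For $\nu=1,\dots,10\lambda$ in turn, let $E_\nu$ consist of the $\ell/(40\lambda)$ unused indices with the smallest $\tau_a^\nu$, and let $\sigma_\nu=\max_{a\in E_\nu}\tau_a^\nu$. An index $a\in E_\nu$ was passed over in the previous step, so
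\begin{equation}\label{eq:time}
\sigma_{\nu-1}\le\tau_a^{\nu-1}\le\tau_a^\nu\le\sigma_\nu.
\end{equation}

Let $x_0$ be the hypothesis with time $\sigma_0$ and no tests. We obtain $x_\nu$ from $x_{\nu-1}$ by appending one test, so that $x_\nu$ is available at time $\sigma_\nu$. The test will accept $D\sim x_{\nu-1}$ with probability at most $1/4$ and accept at least half of the $D_b$.

\textbf{Case 1:} $x=x_{\nu-1}$ is not usable. The trivial test works, by the first part of Lemma~\ref{lem:test}.

\textbf{Case 2:} $x=x_{\nu-1}$ is usable. Fix $a\in E_\nu$ and write $A=A_a$. Let $C,C'$ be its chosen centers in positions $\nu-1$ and $\nu$, named so that $|C'|\ge|C|+\delta k$. By \eqref{eq:time}, $x\in\cX_C\cap\cX_{C'}$. The set $A$ evades both centers, and $\psi(s)\ge\delta^2/48$ for $|s|\ge\delta/4$. So, except with probability $96\kappa/\delta^2\le0.01$ over $D\sim\hat x$, the functions $d_D$ and $t$ differ by at most $\delta/4$ on both $A\setminus C$ and $A\setminus C'$. For such $D$,
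\[ d_D(C')\ge d_D(A\setminus C)-d_D(A\setminus C')\ge t(A\cap C')-t(A\cap C)-\frac\delta2\ge\delta-\zeta-\frac\delta2\ge\frac\delta4, \]
and hence $|C'\cap\hat D|\ge\theta$. Thus $C_a=C'$ satisfies \eqref{eq:hit}. The second part of Lemma~\ref{lem:test}, with $E'=E_\nu$, supplies the test. Its probes and witnesses are born by time $\sigma_\nu$.

After $10\lambda$ tests, the total weight in Algorithm~\ref{alg:hyp} is at most $e^\lambda(5/4)^{10\lambda}<e^{3.3\lambda}$. But some $D_b$ was accepted at least $5\lambda$ times, so its weight is at least $2^{5\lambda}>e^{3.4\lambda}$. This is a contradiction.
\end{proof}

\section{The Adversary}\label{sec:adv}

We now define a penalty for sets that are not evasive. It must be smooth, and its value at a query must not change when later centers are born. Section~\ref{sec:unity} provides the tool for this, and Section~\ref{sec:answers} defines the answers.

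\subsection{An Online Partition of Unity}\label{sec:unity}

\begin{lemma}\label{lem:unity}
For each radius $\epsilon>0$ there are non-negative $C^2$ functions $\varphi_i(\xi_1,\dots,\xi_i)$, $i=1,2,\dots$, with the following properties for all $m\le e^\lambda$.
\begin{enumerate}
\item $\sum_{i\le m}\varphi_i\le1$, and $\varphi_i$ vanishes with its first two derivatives when $\xi_i\ge\epsilon$.
\item If $\xi_i=0$, then $\varphi_1+\dots+\varphi_i=1$ and $\varphi_{i'}=0$ for all $i'>i$.
\item $\sum_{i\le m}\|\dd^d\varphi_i\|=\cO((\lambda/\epsilon)^d)$ for $d=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume $\epsilon=1$. Let
\[ \omega(s)=\rho(2s)\bigl(1-\max\{0,1-e^{-2\lambda s}\}^3\bigr),\qquad \varphi_i=\omega(\xi_i)\prod_{j<i}(1-\omega(\xi_j)). \]
The function $\omega$ is $C^2$, takes values in $[0,1]$, equals $1$ for $s\le0$, and equals $0$ for $s\ge1$. Since $\sum_{j\le i}\varphi_j=1-\prod_{j\le i}(1-\omega(\xi_j))$, the first two properties hold.

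For $s\ge0$ and $d=1,2$ we have $|\omega^{(d)}(s)|=\cO(\lambda^de^{-2\lambda s})$. Moreover, $e^{-2\lambda s}$ is at most $\omega(s)$ on $[0,1/2]$ and at most $e^{-\lambda}$ beyond. Put $w_i=\omega(\xi_i)+e^{-\lambda}$ and $W_i=\sum_{j\le i}w_j$. Then $|\omega^{(d)}(\xi_i)|=\cO(\lambda^dw_i)$ for $d=0,1,2$.

In a derivative of $\varphi_i$ of order at most two, at most two factors $1-\omega(\xi_j)$ are differentiated. The product of the others is at most $\exp(2-\sum_{j<i}\omega(\xi_j))=\cO(e^{-W_i})$. Summing over the choices of the differentiated factors gives
\[ \|\dd^d\varphi_i\|=\cO\bigl(\lambda^dw_i(1+W_i)^2e^{-W_i}\bigr)=\cO\bigl(\lambda^dw_ie^{-W_i/2}\bigr). \]
Finally, $\sum_iw_ie^{-W_i/2}\le\int_0^\infty e^{-s/2}\,ds=2$.
\end{proof}

\subsection{Answering the Queries}\label{sec:answers}

The \emph{feature vector} $h(A)$ of a set $A$ consists of $t(A)$ and the following coordinates, for every center $C$ and every $x\in\cX_C$:
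\begin{align*}
y_C(A)&=t(C\setminus A), & m_{C,x}(A)&=\E_{D\sim\hat x}d_D(A\setminus C),\\
s_C(A)&=t(A\setminus C), & R_{C,x}(A)&=\E_{D\sim\hat x}\max\bigl\{e^{-d_D(A\setminus C)},1/\ell\bigr\}.
\end{align*}
We now treat these coordinates as free real variables. With $\beta=4\lambda^{65}/\kappa$, define
\[ \Gamma_{C,x}=e^{s_C}R_{C,x}-1-s_C+m_{C,x},\qquad
\Gamma_C=\frac1\beta\ln\sum_{x\in\cX_C}e^{\beta\Gamma_{C,x}},\qquad
H_C=1-\rho(2\Gamma_C/\kappa). \]
If $\cX_C$ is empty, set $H_C=0$. By \eqref{eq:count}, $0\le\Gamma_C-\max_x\Gamma_{C,x}\le\kappa/4$. Hence
\begin{equation}\label{eq:H}
H_C=0\ \text{ if all }\Gamma_{C,x}\le\kappa/4,\qquad H_C=1\ \text{ if some }\Gamma_{C,x}\ge\kappa.
\end{equation}
For each level separately, apply Lemma~\ref{lem:unity} with radius $\zeta$ to the variables $y_C$ of that level, in order of birth. This gives a function $\varphi_C$ for every center. The penalty and the answer function are
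\[ \Theta=\rho(t-2)\,e^{-t}\sum_C\varphi_CH_C,\qquad
g(A)=1-\max\bigl\{e^{-t(A)}+\eta\,\Theta(h(A)),\,1/\ell\bigr\}. \]
These definitions involve the whole sequence $S_1,\dots,S_q$. Algorithm~\ref{alg:adv} uses only the part seen so far, and it ignores which bidder is queried.

\begin{algorithm}[ht]
\caption{The Adversary}\label{alg:adv}
\begin{algorithmic}[1]
\For{$i=1,2,\dots$}
\State Receive a query set $S_i$, and create its centers $C$ and their classes $\cX_C$.
\State Answer $g(S_i)$, with the sum in $\Theta$ restricted to the centers born by time $i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:answers}
Every answer of Algorithm~\ref{alg:adv} equals $g(S_i)$ as defined from the whole sequence. If $1/2\le t(S_i)\le3$ and $S_i$ is not evasive, then $\Theta(h(S_i))\ge e^{-3}$.
\end{lemma}

\begin{proof}
Let $C$ be born after time $i$. We show that $\varphi_CH_C=0$ at $h(S_i)$. If $|S_i|\ge|C|$, then $S_i$ contains its own center of that level, so $\varphi_C=0$ by Lemma~\ref{lem:unity}. If $|S_i|<|C|$ and $\varphi_C>0$, then $s_C<y_C<\zeta$. By \eqref{eq:load} and $R_{C,x}\le1$, we get $\Gamma_{C,x}\le\cO(\zeta)\le\kappa/4$ for all $x$. So $H_C=0$ by \eqref{eq:H}.

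For the second claim, take a level at which $S_i$ evades no center. Since $S_i$ contains its own center of that level, the weights $\varphi_C$ of the level sum to $1$. Every $C$ with $\varphi_C>0$ fits $S_i$. So for such $C$ in this level, some $x\in\cX_C$ has
\[ \Gamma_{C,x}\ge\E_{D\sim\hat x}\psi\bigl(t(S_i\setminus C)-d_D(S_i\setminus C)\bigr)>\kappa, \]
and $H_C=1$. Finally, $\rho(t-2)e^{-t}\ge e^{-3}$ for $t\le3$.
\end{proof}

Let $\mathcal B$ be the convex region where $t\ge0$, all $s_C\le7$ and all $|R_{C,x}|\le2$. For a point $h$, let $\mathbf e(h)$ be the vector that equals $1$ in the coordinates $t,s_C,m_{C,x}$, equals $0$ in the coordinates $y_C$, and equals $-R_{C,x}$ in the coordinate $R_{C,x}$. It approximates the rate at which the features change when uniformly random items are added.

\begin{lemma}\label{lem:theta}
The function $\Theta$ is $C^2$ and non-decreasing in every coordinate $R_{C,x}$. On $\mathcal B$ the following hold.
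\begin{enumerate}
\item $\|\dd\Theta\|=\cO(\lambda^{33})$, and the coordinates other than the $y_C$ contribute only $\cO(\lambda^3)$.
\item $\|\dd^2\Theta\|=\cO(\lambda^{70})$.
\item $\alpha(h):=-\Theta(h)-\dd\Theta(h)[\mathbf e(h)]$ satisfies $0\le\alpha(h)=\cO(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Smoothness and monotonicity follow from the definitions. On $\mathcal B$, the first two derivatives of $\Gamma_{C,x}$ have norm $\cO(1)$. As a function of the $\Gamma_{C,x}$, the function $\Gamma_C$ has first derivative of norm $1$ and second derivative of norm at most $2\beta$. By the chain rule,
\[ \|\dd H_C\|=\cO(1/\kappa)=\cO(\lambda^2),\qquad\|\dd^2H_C\|=\cO(1/\kappa^2+\beta/\kappa)=\cO(\lambda^{69}). \]
Within one level, $\sum_C\varphi_C\le1$ and $\sum_C\|\dd^d\varphi_C\|=\cO(\lambda^{32d})$, and the $\varphi_C$ depend only on the $y$-coordinates. There are $\cO(\lambda)$ levels, so the product rule gives the first two claims.

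The derivative of $\Gamma_{C,x}$ along $\mathbf e(h)$ is $e^{s_C}R_{C,x}-e^{s_C}R_{C,x}-1+1=0$. That of $\varphi_C$ is also $0$. Hence $\alpha=-\rho'(t-2)\,e^{-t}\sum_C\varphi_CH_C$, which gives the third claim.
\end{proof}

\section{Planting an Optimal Allocation}\label{sec:plant}

This section extends the answers $g(S_i)$ to valuations. Section~\ref{sec:hidden} chooses a hidden bundle $O$ for each bidder and adapts the features to it. Section~\ref{sec:val} builds a valuation for which $O$ has value $1-o(\eta)$.

\subsection{The Hidden Bundles}\label{sec:hidden}

Consider all sets of the forms $S_i$, $C$, $\hat D\setminus C$ and $(\hat D\cap S_i)\setminus C$, where $C,D$ are centers and $\hat D$ is taken relative to any hypothesis. Call a set $O$ of size $k$ \emph{balanced} if
\[ \bigl|\,|O\cap Y|-|Y|/\ell\,\bigr|\le k/\ell^2 \]
for each such set $Y$. By \eqref{eq:count} there are $\exp(\cO(\lambda^{65}))$ sets $Y$. By Hoeffding's inequality, a uniformly random $k$-set violates the condition for a given $Y$ with probability at most $2e^{-2k/\ell^4}=2e^{-2\ell}$. A union bound over the parts of a random equipartition shows that $N$ can be partitioned into $\ell$ balanced sets.

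Fix a balanced set $O$. Let $p(s)=e^{-s}$ for $s\le\lambda/\ell$, and continue $p$ along its tangent line beyond $\lambda/\ell$. On $[0,1+\lambda/\ell]$, the function $p$ is decreasing, convex and $1$-Lipschitz, and
\[ 0\le p(s)\le\min\{1,\,1+\lambda/\ell-s\}. \]
For fixed $C$ and $x$, write $w_D(A)=d_D(A\setminus C)$. Let $\tilde h(A)$ be $h(A)$ with each $R_{C,x}(A)$ replaced by
\[ \tilde R_{C,x}(A)=\E_{D\sim\hat x}\max\bigl\{e^{-w_D(A\setminus O)}\,p(w_D(A\cap O)),\,1/\ell\bigr\}. \]

\begin{lemma}\label{lem:features}
The modified features have the following properties.
\begin{enumerate}
\item Each $\tilde R_{C,x}$ is supermodular. Adding one item changes each coordinate of $\tilde h$ by $\cO(1/k)$.
\item $\tilde h(S_i)=h(S_i)$ for every $i$.
\item If $t(S_i)\le4$ and $h_i=h(S_i)$, then $\|\tilde h(S_i\cup O)-h_i-\mathbf e(h_i)\|_\infty=\cO(\lambda/\ell)$.
\end{enumerate}
\end{lemma}

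\begin{proof}
Since $O$ is balanced and $|\hat D|\ge k/8$,
\begin{equation}\label{eq:bal}
|w_D(Y\cap O)-w_D(Y)/\ell|\le8/\ell\qquad\text{for }Y\in\{N,S_1,\dots,S_q\}.
\end{equation}
In particular $w_D(O)\le1+8/\ell$, so $p$ is evaluated only on $[0,1+\lambda/\ell]$.

The product inside the maximum has two non-negative factors, which depend on disjoint sets of items. Each is a decreasing convex function of a non-negative additive function. So the product is non-increasing and supermodular, and Lemma~\ref{lem:max} applies. Adding an item $v$ changes the product by at most $w_D(\{v\})$. With \eqref{eq:load}, this proves the first claim.

If $w_D(S_i)\le\lambda-8$, then $w_D(S_i\cap O)\le\lambda/\ell$ by \eqref{eq:bal}, and the product equals $e^{-w_D(S_i)}$. Otherwise $w_D(S_i\setminus O)\ge\lambda-10\ge\ln\ell$, and the old and new maxima both equal $1/\ell$. This proves the second claim.

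If $t(S_i)\le4$, then $t(S_i\cap O)$ and $t(C\cap O)$ are $\cO(1/\ell)$. This gives the third claim for the coordinates $t$, $s_C$ and $y_C$. By \eqref{eq:load}, $m_{C,x}(N)=\ell-\cO(1)$ and $m_{C,x}(S_i\cap O)=\cO(1/\ell)$. By \eqref{eq:bal}, $|m_{C,x}(O)-1|=\cO(1/\ell)$, which gives the claim for $m_{C,x}$. Finally,
\[ 0\le\tilde R_{C,x}(S_i\cup O)\le1/\ell+\bigl(1+\lambda/\ell-m_{C,x}(O)\bigr)=\cO(\lambda/\ell).\qedhere \]
\end{proof}

\subsection{The Valuation}\label{sec:val}

For $O$ to have value almost $1$, the valuation must be almost additive on $O$. We therefore replace $\Theta$ by a tangent plane as soon as a set contains more than a tiny part of $O$. Let
\[ \gamma=\lambda^{-71},\qquad\gamma'=\lambda^{-38},\qquad z(A)=t(A\cap O). \]
In the following definitions, $i$ ranges over the queries with $t(S_i)\le4$. Let $\xi_i(A)=t((A\triangle S_i)\setminus O)$. Apply Lemma~\ref{lem:unity} with radius $\gamma$ to the variables $\xi_i$, obtaining functions $\varphi_i$. With $h_i=h(S_i)$, define
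\begin{align*}
J(z)&=\int_0^z(1-\rho(s/\gamma))\,ds,\qquad \pi(z)=1-\rho((1-z)/\gamma'),\\
L_i(h)&=\Theta(h_i)+\dd\Theta(h_i)[h-h_i],\\
W_i(h,z)&=L_i(h)+\rho(z/\gamma)\bigl(\Theta(h)-L_i(h)\bigr)+\alpha(h_i)J(z),\\
F(h,\xi,z)&=\pi(z)\sum_i\varphi_i(\xi)\,W_i(h,z).
\end{align*}
The function $J$ is convex, vanishes on $[0,\gamma]$, is linear beyond $2\gamma$, and satisfies $|J(z)-z|\le2\gamma$ for $z\ge0$. Thus $W_i=\Theta$ for $0\le z\le\gamma$, and $W_i$ is affine for $z\ge2\gamma$. The cutoff $\pi$ equals $1$ for $z\le1-2\gamma'$ and $0$ for $z\ge1-\gamma'$.

Next let $P$ be the $C^1$ function on $[0,1]$ with $P(0)=1$, $P'(0)=-1$ and
\[ P''(z)=\begin{cases}
e^{-z},&0\le z\le\lambda/\ell,\\
\eta\lambda^{70.5},&\lambda/\ell<z\le3\gamma,\\
0,&3\gamma<z<1-3\gamma',\\
\eta\lambda^{72},&1-3\gamma'\le z\le1.
\end{cases} \]
Then $P(z)=e^{-z}$ on $[0,\lambda/\ell]$. Everywhere, $P(z)\ge1-z$ and $P'(z)\le-1/2$. Moreover,
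\begin{equation}\label{eq:P}
P(1)=\int_0^1(1-z)P''(z)\,dz\le\frac\lambda\ell+3\gamma\eta\lambda^{70.5}+5\gamma'^2\eta\lambda^{72}=o(\eta).
\end{equation}
Write $X(A)=(\tilde h(A),\xi(A),z(A))$, and set
\[ u_0(A)=e^{-t(A\setminus O)}P(z(A)),\qquad u(A)=u_0(A)+\eta F(X(A)). \]
The function $u_0$ is non-increasing and supermodular. We show that it has enough slack to absorb the second term.

\begin{lemma}\label{lem:super}
The function $u$ is supermodular and non-increasing.
\end{lemma}

\begin{proof}
Fix $A$ and distinct $v,w\notin A$. Let $\Delta_v=X(A+v)-X(A)$ and $\Delta_w=X(A+w)-X(A)$. Their entries are $\cO(1/k)$.

\textbf{Reduction to derivatives.}
All coordinates of $X$ except the $\tilde R_{C,x}$ have zero second differences. By Lemma~\ref{lem:features}, $X(A+v+w)$ is obtained from $X(A)+\Delta_v+\Delta_w$ by increasing some $R$-coordinates. The function $F$ is non-decreasing in these coordinates, since $\Theta$ and every $L_i$ are. By the mean value theorem, the second difference of $F\circ X$ is therefore at least
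\[ \Xi:=\dd^2F(X^*)[\Delta_v,\Delta_w] \]
for some point $X^*=(h,\xi,z)$ of the parallelogram $X(A)+[0,1]\Delta_v+[0,1]\Delta_w$.

Call $i$ \emph{active} if $\xi_i<\gamma$. Only active indices contribute to $\Xi$. If there are none, or if $z\ge1-\gamma'$, then $\Xi=0$ and there is nothing to prove. So assume that $1-z>\gamma'$ and that some index is active. Then $t(A\setminus O)\le5$ and $h\in\mathcal B$.

\textbf{Estimates for an active index.}
We have $t(A\triangle S_i)=\cO(\gamma+z)$, so $\|h-h_i\|_\infty=\cO(\gamma+z)$. If $z\le2\gamma$, Taylor's theorem and Lemma~\ref{lem:theta} bound the derivative of order $d\in\{0,1,2\}$ of $\Theta-L_i$ by $\cO(\lambda^{70}\gamma^{2-d})$. If $z>2\gamma$, then $\rho(z/\gamma)$ vanishes nearby. In both cases,
\begin{equation}\label{eq:rem}
\bigl\|\dd^d\bigl[\rho(z/\gamma)(\Theta-L_i)\bigr]\bigr\|=\cO(\lambda^{70}\gamma^{2-d}).
\end{equation}
Next compare $h$ with $\tilde h(S_i\cup O)$. They differ by $\cO(\gamma+1-z)$ in every coordinate. In the $y$-coordinates they differ by only $\cO(\gamma)$, since $t(C\cap O)=\cO(1/\ell)$. Also $L_i(h_i+\mathbf e(h_i))=-\alpha(h_i)$. Lemma~\ref{lem:theta} and the third part of Lemma~\ref{lem:features} give
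\[ |L_i(h)+\alpha(h_i)|=\cO\bigl(\lambda^3(1-z)+\lambda^{33}\gamma\bigr). \]
We have $\lambda^{33}\gamma=\gamma'<1-z$ and $|J(z)-1|\le1-z+2\gamma$. Together with \eqref{eq:rem}, this yields
\begin{equation}\label{eq:W}
|W_i|=\cO(\lambda^3(1-z)),\qquad\|\dd W_i\|=\cO(\lambda^{33}).
\end{equation}
By Lemma~\ref{lem:unity}, $\sum_i\|\dd^d\varphi_i\|=\cO(\lambda^{72d})$. For $d=1,2$ we have $|\pi^{(d)}|=\cO(\lambda^{38d})$, and these derivatives vanish unless $1-z\le2\gamma'$. We now expand $\Xi$ by the product rule.

\textbf{Case 1:} $v,w\notin O$.
The coordinate $z=z(A)$ does not move. By \eqref{eq:rem} and \eqref{eq:W},
\[ k^2|\Xi|=\cO\bigl(\lambda^{144}\lambda^3(1-z)+\lambda^{72}\lambda^{33}+\lambda^{70}\bigr)=\cO\bigl(\lambda^{147}(1-z)\bigr). \]
The second difference of $u_0$ is at least $e^{-5}(1-e^{-1/k})^2P(z)=\Omega((1-z)/k^2)$. Since $\eta=\lambda^{-148}$, it exceeds $\eta|\Xi|$.

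\textbf{Case 2:} $v\in O$ and $w\notin O$.
Now $\Delta_v$ does not move $\xi$, and $\Delta_w$ does not move $z$. So neither $\pi''$, $J''$ nor $\dd^2\varphi_i$ appears, and
\[ k^2|\Xi|=\cO\bigl(\lambda^{38}(\lambda^{72}\lambda^3\gamma'+\lambda^{33})+\lambda^{72}\lambda^{33}+\lambda^{70}\bigr)=\cO(\lambda^{105}). \]
Since $P'\le-1/2$, the second difference of $u_0$ is $\Omega(1/k^2)$, which exceeds $\eta|\Xi|$.

\textbf{Case 3:} $v,w\in O$.
Now $\xi$ does not move, so $\Xi=\sum_i\varphi_i\,\dd^2(\pi W_i)[\Delta_v,\Delta_w]$. The second difference of $u_0$ is at least $e^{-5}k^{-2}$ times the infimum of $P''$ on $[z(A),z(A)+2/k]$, an interval that contains $z$.
\begin{itemize}
\item If $z\le2\gamma$, then $\pi=1$ nearby, and $\alpha(h_i)J$ contributes a non-negative amount. By \eqref{eq:rem}, $k^2\Xi\ge-\cO(\lambda^{70})$. The infimum of $P''$ is at least $\eta\lambda^{70.5}$.
\item If $2\gamma<z<1-2\gamma'$, then $\pi W_i$ is affine nearby and $\Xi=0$.
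\item If $z\ge1-2\gamma'$, then $W_i$ is affine nearby. By \eqref{eq:W}, $k^2|\Xi|=\cO(\lambda^{76}\lambda^3\gamma'+\lambda^{38}\lambda^{33})=\cO(\lambda^{71})$. The infimum of $P''$ is $\eta\lambda^{72}$.
\end{itemize}
In every case the second difference of $u$ is non-negative.

Finally, supermodularity gives $u(A+v)-u(A)\le u(N)-u(N\setminus\{v\})$. Both $N$ and $N\setminus\{v\}$ have $z\ge1-1/k$, so $u=u_0$ on them. Hence the right side is non-positive.
\end{proof}

\begin{theorem}\label{thm:plant}
For every balanced set $O$, the function $f=1-\max\{u,1/\ell\}$ is a valuation. It satisfies $f(S_i)=g(S_i)$ for all $i\le q$, and $f(O)=1-o(\eta)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:max} and~\ref{lem:super}, $f$ is non-decreasing and submodular. At the empty set, $z=0$ and every $y_C$ is at least $1/4$. So $W_i=\Theta=0$ there, and $f(\emptyset)=0$. Since $\pi(1)=0$, we have $u(O)=P(1)$. By \eqref{eq:P} and $1/\ell=o(\eta)$, we get $f(O)=1-o(\eta)$.

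Let $S$ be one of the queries. Balance gives $z(S)\le(t(S)+1)/\ell$. We claim that $F(X(S))=\Theta(h(S))$.
\begin{itemize}
\item If $t(S)\le6$, then $z(S)\le\gamma$. By Lemma~\ref{lem:features}, $F(X(S))=\Theta(h(S))\sum_i\varphi_i$. When $t(S)\le4$, the sum is $1$, because the distance $\xi_i$ of $S$ to itself is $0$. When $t(S)>4$, we have $\Theta(h(S))=0$.
\item If $t(S)>6$, then every $\xi_i(S)$ exceeds $1$, and both sides vanish.
\end{itemize}
If $t(S)\le\lambda-1$, then $z(S)\le\lambda/\ell$, so $u_0(S)=e^{-t(S)}$ and $f(S)=g(S)$. Otherwise $u(S)$ and $e^{-t(S)}$ are both at most $e^{2-\lambda}\le1/\ell$, and $f(S)=g(S)=1-1/\ell$.
\end{proof}

\section{Deterministic Lower Bounds for Submodular Welfare}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\lambda$ be a sufficiently large multiple of $10$, and let $\ell=\lambda^{150}$. Suppose that a deterministic algorithm makes at most $2^\lambda$ value queries on every instance of submodular welfare with $\ell$ bidders and $\ell^6$ items. Then, on some such instance, its welfare is less than $1-1/e-1/\ell$ times the optimum.
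\end{theorem}

\begin{proof}
Run the algorithm against Algorithm~\ref{alg:adv}. By Lemma~\ref{lem:answers} and Theorem~\ref{thm:plant}, every transcript of length at most $2^{\lambda+1}$ is consistent with a genuine instance. So the algorithm stops within $2^\lambda$ queries and returns an allocation.

Give any unallocated items to the first bidder, which cannot lower the welfare. Append the resulting bundles $A_1,\dots,A_\ell$ to the queries. For this sequence, partition $N$ into balanced sets $O_1,\dots,O_\ell$, and let $f_a$ be the valuation that Theorem~\ref{thm:plant} gives for $O_a$. On the instance $(f_1,\dots,f_\ell)$ the algorithm receives the same answers and returns the same allocation. Its welfare is at most $\sum_ag(A_a)$, while the optimum is at least $(1-o(\eta))\ell$.

Let $t_a=t(A_a)$, so that $\sum_at_a=\ell$. Since $e^{-t}=(2-t+\psi(1-t))/e$,
\[ \sum_ag(A_a)\le\Bigl(1-\frac1e\Bigr)\ell-\sum_a\Bigl(\frac{\psi(1-t_a)}e+\eta\,\Theta(h(A_a))\Bigr). \]
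Every term of the last sum is non-negative. If $A_a$ is not evasive, its term is at least $\eta e^{-3}$. This follows from Lemma~\ref{lem:answers} when $t_a\in[1/2,3]$, and from $\psi(1-t_a)\ge1/12$ otherwise. By Theorem~\ref{thm:evasive}, more than $\ell/2$ bundles are not evasive. The ratio is therefore at most
\[ \frac{1-1/e-\eta/(2e^3)}{1-o(\eta)}\le1-\frac1e-\frac{\lambda^2}{50\ell}<1-\frac1e-\frac1\ell.\qedhere \]
\end{proof}

\begin{corollary}\label{cor:main}
The following worst-case bounds hold for submodular welfare in the value oracle model, for all large $n$ and all small $\epsilon>0$.
\begin{enumerate}
\item A deterministic $(1-1/e)$-approximation for $n$ items and at most $n^{1/6}$ bidders makes more than $2^{n^{1/900}-10}$ queries.
\item A deterministic $(1-1/e-\epsilon)$-approximation for at most $\epsilon^{-6}$ items and at most $1/\epsilon$ bidders makes more than $2^{\epsilon^{-1/150}-10}$ queries.
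\item A randomized algorithm with expected ratio $1-1/e$ that always makes polynomially many queries uses $\Omega(n^{1/900})$ random bits.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:main} with the largest multiple $\lambda$ of $10$ such that $\lambda^{900}\le n$, and pad the instances with worthless items. For the second, take the largest multiple with $\lambda^{150}\le1/\epsilon$, so that $\epsilon\le1/\ell$.

For the third, suppose that the algorithm uses at most $b$ random bits and $Q$ queries. Run it on all $2^b$ seeds and return the best allocation. This is a deterministic $(1-1/e)$-approximation with $2^b(Q+\ell)$ queries, so the first claim applies.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

We have shown that, with polynomially many value queries, the optimal ratio $1-1/e$ for submodular welfare requires randomness. Together with \cite{BF24}, this places the deterministic query complexity of the ratio $1-1/e-\epsilon$, on instances with at most $\epsilon^{-6}$ items and $1/\epsilon$ bidders, at $2^{(1/\epsilon)^{\Theta(1)}}$.

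The correct exponent lies between $1/150$ and $1$, and we do not know it. It would also be interesting to decide whether the separation persists when all bidders have the same valuation, or when the algorithm may be randomized but must return one canonical allocation with high probability. Our argument does not address demand queries or valuations given by explicit circuits.

\begin{thebibliography}{99}
\small
\bibitem{Bar96} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.
\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BF18} N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. \emph{ACM Trans. Algorithms}, 14(3), 2018.
\bibitem{BF24} N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. In \emph{FOCS}, 2024. arXiv:2408.03583.
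\bibitem{BF25} N. Buchbinder and M. Feldman. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. In \emph{STOC}, 2025. arXiv:2409.14325.
\bibitem{BFG19} N. Buchbinder, M. Feldman, and M. Garg. Deterministic $(1/2+\epsilon)$-approximation for submodular maximization over a matroid. In \emph{SODA}, 2019.
\bibitem{CCPV11} G. C\u{a}linescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem{CLSZ26} S. Chen, K. Lin, X. Sun, and J. Zhang. A deterministic $0.401$-approximation for non-monotone submodular maximization under matroid constraints. arXiv:2610.16785, 2026.
\bibitem{FNW78} M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Math. Programming Study}, 8, 1978.
\bibitem{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
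\bibitem{JCZYC26} Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
\bibitem{KW82} D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41, 1982.
\bibitem{LLN06} B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games Econ. Behav.}, 55(2), 2006.
\bibitem{LW94} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Inf. Comput.}, 108(2), 1994.
\bib
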